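# The range of quantum speedups for nested Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested expectation $\mathbb E[g(\mathbb E[Z\mid X])]$ is a *linear* functional of the law of a conditional expectation, and it admits a quadratic quantum speedup. We ask which speedups occur for *arbitrary* functionals of this law. Let $R$ and $Q$ be the optimal classical and quantum numbers of sampler calls. For a scalar conditional expectation, we prove that every functional satisfies $\widetilde\Omega(R^{1/3})\le Q\le\widetilde O(R^{5/6})$. Under a two-sided density condition, the upper bound improves to $\widetilde O(R^{2/3})$, and the possible speedup exponents fill exactly the interval $[3/2,3]$. For vector-valued conditional expectations, the largest speedup is exactly quartic. Without nesting, by contrast, the speedup is at most quadratic and can be absent.

## 1 Introduction

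Estimating a mean to accuracy $\epsilon$ takes about $\epsilon^{-2}$ classical samples, or about $\epsilon^{-1}$ quantum calls to the sampler (Kothari and O'Donnell, 2023). Blanchet, Hamoudi, Szegedy and Wang (2025) extended this gain to nested expectations by running one quantum estimator inside another.

Their algorithm has two quantum layers and gains one square root. Is that a general law of nested simulation? Could the two layers compound on some problems, and could the gain disappear on others?

### 1.1 Nested functionals

Let $Z=\phi(X,Y)\in\mathbb R^d$, and suppose we can sample $X$, and also $Y$ given $X$. Set
$$\gamma(x)=\mathbb E[Z\mid X=x],\qquad \mu=\text{the law of }\gamma(X).$$
We call any real quantity $F(\mu)$ a **nested functional**. Examples include:

- The price of a call on a call, and the expected value of partial perfect information.
- Value-at-Risk and other law-invariant risk measures of a conditional loss.
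- Statistics of the distribution of arm means in an infinite-armed bandit (Wang et al., 2022).

Write $R$ and $Q$ for the optimal classical and quantum costs of estimating $F(\mu)$. The *speedup exponent* of a sequence of problems with $Q\to\infty$ is the limit of $\log R/\log Q$. Throughout, $d$ is fixed and tildes hide polylogarithmic factors.

### 1.2 Our contribution

We give two general simulations, one in each direction between classical and quantum algorithms. We also construct problems that attain the extreme exponents.

| Class of problems | Speedup exponents |
|---|---|
| Any functional, with $\gamma(X)$ sampled directly (Section 2.1) | between $1$ and $2$ |
| Lipschitz nested expectations, worst case (Blanchet et al., 2025) | $2$ |
| **Any nested functional, $d=1$, regular laws** | **exactly $[3/2,3]$** |
| **Any nested functional, $d=1$** | **at least $6/5$; the maximum is $3$** |
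| **Any nested functional, $d\ge2$** | **the maximum is $4$** |

The simulations assume nothing about $F$, not even continuity.

Section 2 reviews earlier work. Section 3 states the theorems and describes the algorithms. Section 4 gives applications, and Section 5 discusses limitations. The appendices contain the full proofs.

## 2 Classical and quantum sampling

### 2.1 A single sampler

Our quantum algorithms use the following estimator.

**Theorem 2.1** (Kothari and O'Donnell, 2023). *Given a unitary that samples a real random variable of variance at most $\sigma^2$, its mean can be estimated within $\eta$, with failure probability $\xi$, using $O(\lceil\sigma/\eta\rceil\log(1/\xi))$ calls.*

With one sampler, no problem has more than a quadratic speedup: $T$ calls can be simulated from $O(T^2)$ samples (Tang, Wright and Zhandry, 2025, Theorem 1.5). Some problems have none. If a sample encodes a random point on the graph of a degree-$k$ polynomial over a large finite field, recovering the polynomial costs $\Theta(k)$ in both models (Kane and Kutin, 2011).

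### 2.2 Nested samplers and query separations

Blanchet et al. (2025) estimate Lipschitz nested expectations at cost $\widetilde O(1/\epsilon)$. Sun, Wang and Blanchet (2026) reach the same cost at every fixed nesting depth. Wang et al. (2021) use variable-time amplitude amplification to find the best arm of a bandit. These are all quadratic speedups for particular targets.

Huang et al. (2026) and the follow-up preprint arXiv:2612.25043 study the largest speedups for query problems with permutation symmetry. Our quartic bound is close in spirit to that work and to Tang et al. Our main contribution is the scalar case, where the geometry of the line both lowers the largest exponent and forces a speedup.

Our extremal examples use the following separation. A similar one was obtained independently by Bansal and Sinha (2021).

**Theorem 2.2** (Sherstov, Storozhenko and Wu, 2021, Corollary 1.3). *There are partial Boolean functions on $\{\pm1\}^N$ with bounded-error quantum query complexity $O(\log N)$ and randomized query complexity $N^{1-o(1)}$.*

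## 3 Main results and algorithms

We use the maximum norm on $\mathbb R^d$ and make the following assumptions.

1. $X$ and $Z$ take values in finite sets $\mathcal X$ and $\mathcal Z$, and $\gamma(x)\in[0,1]^d$ for every $x$.
2. For every $x$, each coordinate of $Z$ has conditional variance at most $1$.
3. $F$ is a known real function on a set $\mathcal D$ of laws, and $\mu\in\mathcal D$.
4. A classical algorithm may call $\mathrm{Gen}_X$, which samples $X$, and $\mathrm{Gen}_Y(x)$, which samples $Z$ given $X=x$.
5. A quantum algorithm may call unitaries $U_X$ and $U_Y=\sum_x|x\rangle\langle x|\otimes U_x$ that prepare these distributions from $|0\rangle$, with arbitrary garbage. Inverse and controlled calls are allowed.

The second-moment condition of Blanchet et al. gives the bounds in Assumptions 1–2 after an affine rescaling. Only sampler calls are charged. An algorithm may depend on $\mathcal X$, $\mathcal Z$ and the register sizes, but its cost bound may not.

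For a problem $(F,\epsilon)$, let $R$ and $Q$ be the least worst-case costs of estimating $F(\mu)$ within $\epsilon$, with probability at least $2/3$, on all such instances.

**Definition 3.1.** Fix a constant $\rho\ge20$. A law is *$\delta$-regular* if every closed ball with centre in $[0,1]^d$ and radius $s\in[\delta,1]$ has mass between $s^d/\rho$ and $\rho s^d$. A problem is *regular* if every law in $\mathcal D$ is $(1/R)$-regular.

This is the discrete form of having a density bounded above and below. Our results are as follows.

**Theorem 3.2 (Largest speedup).** *Every problem satisfies $R=\widetilde O(Q^4)$. If $d=1$, then $R=\widetilde O(Q^3)$.*

**Theorem 3.3 (Guaranteed speedup).** *If $d=1$, every problem satisfies $Q=\widetilde O(R^{5/6})$, and every regular problem satisfies $Q=\widetilde O(R^{2/3})$.*

**Theorem 3.4 (Sharpness).** *For $d=1$ and each $\beta\in[0,1]$, there are regular problems indexed by $n$ with*
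$$Q=n^{1+\beta+o(1)},\qquad R=n^{3+o(1)}.$$
*For each $d\ge2$, there are problems with $Q=n^{1+o(1)}$ and $R=n^{4+o(1)}$. In all these examples, $F$ is a Lipschitz function of finitely many ordinary nested expectations.*

The implicit constants in Theorems 3.2–3.3 do not depend on $F$, $\mathcal D$ or $\epsilon$.

### 3.1 Roadmap

**How can the two layers compound?** Divide $[0,1]^d$ into cells of side $1/n$. When $d\le2$ and $\mu$ is regular, a coarse-to-fine quantum search finds an $x$ with $\gamma(x)$ near a prescribed cell at cost $\widetilde O(n)$. Estimating $\gamma(x)$ at that scale also costs $\widetilde O(n)$, and the two costs add. A quantum algorithm can therefore inspect $n^d$ cells in superposition at cost $\widetilde O(n)$. Classically, each cell costs about $n^2$.

**Why does the scalar speedup stop at cubic?** Suppose mass is rearranged inside intervals of length $r$, changing each conditional law by at most $h$ in Hellinger distance. We show that $T$ quantum calls detect this with advantage at most $Trh$. Short intervals therefore need to be learned only roughly, and $\widetilde O(T^3)$ samples suffice for all scales together.

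**Why is there always a speedup?** A classical algorithm must work for every noise of variance at most $1$. We run it on an artificial noise that depends on the $l$-th digit of $\gamma(x)$ with probability about $4^{-l}$. It then makes only about $R4^{-l}$ requests at depth $l$. Deep requests are rare, while shallow requests repeat and can be served in bulk.

**Proof agenda.** It suffices to obtain success probability $0.6$, since the median of a constant number of runs restores $2/3$. The cubic bound follows from a stronger statement.

**Proposition 3.5.** *Let $d=1$. Algorithm 1 makes $\widetilde O(T^3)$ classical calls and returns a law $\widehat\mu$. With probability at least $0.99$, simultaneously for all problems $(F,\epsilon)$ with $\mu\in\mathcal D$ and $Q\le T$, an $\epsilon$-accurate estimate of $F(\mu)$ can be computed from $\widehat\mu$ without further calls.*

### 3.2 Our algorithms

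Both algorithms use a binary tree of depth $L\ge2$. Let $I_\varnothing=[0,1]$. Let $I_{v0}$ and $I_{v1}$ be the left and right subintervals of $I_v$ of relative length $1/2+1/L$. An interval at depth $l\le L$ has length $\ell_l\in[2^{-l},8\cdot2^{-l}]$. Write $a(v)$ for the midpoint of $I_v$.

The *address* of $x$ is generated one digit at a time. At a node $v$ of depth $l$, estimate $\gamma(x)$ afresh within $\ell_l/L$. Move to $v0$ if the estimate is at most $a(v)$, and to $v1$ otherwise. Because the children overlap, $\gamma(x)$ stays in the current interval as long as the estimates are accurate.

> **Algorithm 1: Surrogate$(T)$** (classical)
>
> 1. Set $L=\lceil\log_2T\rceil+12$ and $K_l=L^38^{L-l}$. Place $K_0$ independent samples of $X$ at the root.
> 2. For $l=0,\dots,L-1$ and each occupied node $v$ of depth $l$:
>    - Keep the first $K_l$ samples at $v$, or all of them if there are fewer.
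>    - Generate their next digits by median of means, each with failure probability $4^{-L}/L$, and move them to the children.
>    - Let $\widehat p(b\mid v)$ be the fraction moved to $vb$.
> 3. Output the law $\widehat\mu$ of $a(\omega)$, where the leaf $\omega$ is drawn with transitions $\widehat p$.

For the other direction, consider a random sequence with
$$a_0=0,\qquad a_{L+1}\sim\mu,\qquad |a_{l+1}-a_l|\le C2^{-l}\quad(0\le l\le L),\tag{1}$$
where $C$ is a constant. Given this sequence, take independent variables $B_l\sim\mathrm{Bernoulli}(4^{-l})$ and signs $S_l$ of mean $2^l(a_{l+1}-a_l)/C$. Define
$$Z'=\sum_{l=0}^L C2^lB_lS_l.\tag{2}$$
This is a randomized multilevel estimator of the kind introduced by Rhee and Glynn (2015). We use it as an input to the classical algorithm.

> **Algorithm 2: Q-Simulate** (quantum)
>
> 1. Run a classical algorithm of cost $R$ on a large set of artificial labels. Each label has its own independent, initially unrevealed sequence (1).
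> 2. Answer $\mathrm{Gen}_X$ with a uniform label.
> 3. Answer $\mathrm{Gen}_Y(i)$ with the average of $J=\lceil C^2(L+1)\rceil$ copies of (2). Draw the $B_l$ first. When $B_l=1$, *request*, in order, the unrevealed terms among $a_1,\dots,a_{l+1}$ for label $i$.
> 4. Serve these requests using the true quantum samplers. Abort if $a_{L+1}$ is requested.
> 5. Return the classical algorithm's output.

**Proof sketch.** For regular laws, $a_l$ is one of $2^l$ approximate quantiles. Each costs $\widetilde O(2^l)$ and is computed at most once. Level $l$ therefore costs
$$\widetilde O\big(2^l\min\{2^l,R4^{-l}\}\big)=\widetilde O(R^{2/3}).$$
For general laws, $a_l$ is the midpoint of an address interval. We generate all digits requested at one node at expected cost $\widetilde O(\sqrt R)$, and effectively only $\widetilde O(R^{1/3})$ nodes matter.

**Optimality.** Theorem 3.4 shows that the exponents $3$, $4$ and $2/3$ cannot be improved.

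## 4 Applications

**The Value-at-Risk curve.** Consider scalar $n^{-4}$-regular laws and accuracy $\epsilon=1/(5n)$. One quantile costs $\widetilde O(1/\epsilon)$ quantum calls (Appendix B.4). The whole quantile function, in the uniform norm, therefore costs $\widetilde O(\epsilon^{-2})$ quantum calls. By Proposition 3.5 it costs $\widetilde O(\epsilon^{-3})$ classical calls.

Both exponents are optimal. On the instances of Appendix C, the quantile at level $(c+\frac12)/n$ is $(c+\frac12+z_c/4)/n+O(n^{-5})$, so the curve reveals every hidden bit $z_c$. This standard task thus has speedup exponent $3/2$.

**Transferring lower bounds.** For a scalar nested problem, a classical lower bound $R_0$ implies a quantum lower bound $\widetilde\Omega(R_0^{1/3})$. A quantum lower bound $Q_0$ implies a classical lower bound $\widetilde\Omega(Q_0^{6/5})$, or $\widetilde\Omega(Q_0^{3/2})$ if the problem is regular.

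## 5 Limitations and future directions

We count sampler calls, and our simulations need not be time-efficient. The super-quadratic examples are constructed for the purpose. We know of no established risk measure with such a speedup.

Theorem 3.3 concerns classical algorithms that are valid under Assumption 2. It does not cover algorithms that require bounded or Gaussian noise.

We have not determined the smallest scalar exponent without regularity: it lies between $6/5$ and $3/2$. The smallest exponent for $d\ge2$, and the range for repeated nesting, also remain open.

## A Proofs for the classical simulation

Write $H(p,q)=\|\sqrt p-\sqrt q\|_2$. We use two standard facts. First, there is a rotation $W$ with $W\sqrt p=\sqrt q$ and $\|W-I\|=H(p,q)$. Second, changing each of $T$ calls by at most $\eta$ in operator norm changes the output law by at most $T\eta$ in total variation (TV).

### A.1 Random tables

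A *reservoir* is a finite set $\Omega$ of types with a probability vector $p$. Each type carries a sampler of $Z$ that satisfies Assumptions 1–2.

In the *table experiment*, the labels $1,\dots,M$ receive independent types. The unitary $U_X$ is fixed and prepares the uniform superposition. Each label uses the sampler of its type.

**Lemma A.1.** *Suppose the mean of a random type has law $\mu\in\mathcal D$. A correct classical or quantum algorithm of cost $T$ estimates $F(\mu)$ within $\epsilon$ in the table experiment with probability at least $0.65$, once $M$ is large enough in terms of $T$ and $|\Omega|$.*

*Proof.* Classical algorithms are a special case of quantum ones. Put $s=|\Omega|$, and overwrite $s$ uniformly chosen distinct entries of the table with the $s$ types. Let $\Pi$ project onto these labels, and let $\psi_t$ be the state before call $t$ on the original table. By the hybrid argument of Bennett et al. (1997), the final state changes by at most $2\sum_t\|\Pi\psi_t\|$. This has expectation at most $2T\sqrt{s/M}$.

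Let $n_\omega\ge1$ now count the labels of type $\omega$, and give each of them probability $p(\omega)/n_\omega$. The resulting instance has law exactly $\mu$, so the algorithm is correct on it.

The new label distribution is at Hellinger distance $h$ from uniform, where
$$\mathbb Eh^2\le\mathbb E\sum_\omega|p(\omega)-n_\omega/M|\le\sqrt{s/M}+2s/M.$$
It can be prepared by changing $U_X$ by $h$ in norm. Both errors vanish as $M\to\infty$. ∎

### A.2 Perturbations that quantum algorithms cannot detect

The *coin sampler* of mean $a\in[0,1]^d$ is
$$\bigotimes_{k=1}^d e^{-i\theta(a_k)\sigma_y},\qquad \theta(t)=\tfrac12\arccos(t-\tfrac12),$$
with outcomes $0$ and $1$ read as $3/2$ and $-1/2$. It satisfies Assumption 2, and $\theta$ is $1$-Lipschitz on $[0,1]$.

Fix $M$ and a quantum algorithm of cost $T$. Let $\mathsf P(\nu)$ be its output law in the table experiment with coin samplers whose means have law $\nu$.

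**Lemma A.2.**

*(a) Let $\nu,\nu'$ be the laws of a map $a:\Omega\to[0,1]^d$ under $p,q$. Partition $\Omega$ into cells on which $a$ has diameter at most $r$. Suppose $p$ and $q$ give each cell the same mass, and their conditional laws on each cell of positive mass are within Hellinger distance $h$. Then*
$$\mathrm{TV}(\mathsf P(\nu),\mathsf P(\nu'))\le dTrh.$$

*(b) Suppose $\nu,\nu'$ have a coupling whose distance exceeds $r$ with probability at most $\xi<1$. Then*
$$\mathrm{TV}(\mathsf P(\nu),\mathsf P(\nu'))\le dT(r+3\sqrt\xi).$$

*Proof.* Store the table in $M$ hidden registers, each in state $\sqrt p$. Put $A_k=\operatorname{diag}(\theta(a_k(\omega)))$. A call at a given label applies $\prod_k\exp(-iA_k\otimes\sigma_y^{(k)})$, with $A_k$ acting on that label's hidden register. These operators are diagonal in the types, so the output law is $\mathsf P(\nu)$.

A call is block diagonal in the label. Hence replacing each $A_k$ by a Hermitian matrix within distance $\eta$ changes the output law by at most $dT\eta$, independently of $M$.

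(a) Choose a rotation $W$, block diagonal over the cells, with $W\sqrt p=\sqrt q$ and $\|W-I\|\le h$. Conjugating the hidden registers by $W^{\otimes M}$ turns the experiment for $q$ into the experiment for $p$, with $W^*A_kW$ in place of $A_k$.

On each cell, $A_k$ is a scalar plus a matrix $D$ of norm at most $r/2$. On that cell,
$$\|W^*A_kW-A_k\|=\|D(W-I)-(W-I)D\|\le rh.$$

(b) If $\xi=0$, take $\Omega$ to be the support of the coupling. The two choices of $A_k$ then differ by at most $r$.

In general, condition the coupling on the distance being at most $r$. This moves it by at most $\sqrt{2\xi}$ in Hellinger distance. Apply (a), with a single cell of diameter at most $1$, to each marginal. ∎

### A.3 Analysis of Algorithm 1

*Proof of Proposition 3.5.*

**Cost.** A digit at depth $l$ costs $O(4^lL^3)$. The total is
$$\sum_{l<L}2^lK_l\cdot O(4^lL^3)=O(8^LL^7)=\widetilde O(T^3).$$

**The good event.** Let $p$ be the law of the full address of $X$, and let $\nu$ be the law of its midpoint. Lemma A.2(b), with $r=8\cdot2^{-L}$ and $\xi=4^{-L}$, gives
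$$\mathrm{TV}(\mathsf P(\mu),\mathsf P(\nu))\le11T2^{-L}.$$

Let $k_v$ be the number of samples kept at $v$. Retention depends only on digits already revealed. Conditionally on those digits, the next $k_v$ digits are therefore independent with law $p(\cdot\mid v)$. The relative-entropy Chernoff bound and $H^2\le\mathrm{KL}$ give
$$H^2(\widehat p(\cdot\mid v),p(\cdot\mid v))\le2L/k_v\tag{3}$$
at all occupied nodes, except with probability $2^{L+1}e^{-2L}<0.01$. Assume (3) from now on. This event does not depend on the quantum algorithm.

**Owners.** Call $v$ *full* if $k_v=K_{|v|}$. The root is full. The *owner* of an occupied node $v$ is its deepest full ancestor $u$, possibly $v$ itself. No sample is discarded at the nodes strictly below $u$ on the path to $v$. Hence
$$\widehat p(v)/\widehat p(u)=k_v/K_{|u|}.\tag{4}$$

**Hybrids.** Change the transitions from $p$ to $\widehat p$ in order of increasing depth $l$. Within depth $l$, step $(l,j)$ changes the nodes whose owner has depth $j\le l$. At this step, masses up to depth $l$ already equal those of $\widehat p$. In particular, unoccupied nodes at depth $l$ have mass zero.

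Partition the leaves by their ancestors at depth $j$. The step preserves the mass of each cell. By (3) and (4), it changes the conditional law below an owner $u$ by squared Hellinger distance at most
$$\sum_{\substack{|v|=l\\ v\text{ owned by }u}}\frac{k_v}{K_j}\cdot\frac{2L}{k_v}\le\frac{2L\,2^{l-j}}{K_j}.$$
Lemma A.2(a), with $r=8\cdot2^{-j}$, bounds the effect of the step by
$$8\sqrt2\,L^{-1}\,T2^{-L}\,2^{-(L-l)/2}.$$
The sum over $j\le l<L$ is at most $28T2^{-L}$. Thus
$$\mathrm{TV}(\mathsf P(\mu),\mathsf P(\widehat\mu))\le39T2^{-L}<0.01.$$

**The estimate.** Given $(F,\epsilon)$, take a correct quantum algorithm of cost at most $T$. Choose $M$ by Lemma A.1 for reservoirs with at most $|\mathcal X|$ types. Then $\mathsf P(\widehat\mu)$ gives mass at least $0.64$ to $[F(\mu)-\epsilon,F(\mu)+\epsilon]$. Output a median of $\mathsf P(\widehat\mu)$. ∎

### A.4 The quartic bound

*Proof of Theorem 3.2.* The case $d=1$ is Proposition 3.5.

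For general $d$, fix a small constant $c>0$. Draw $X$ and estimate $\gamma(X)$ by a point of a fixed finite grid in $[0,1]^d$, within $c/T$ and with failure probability $(c/T)^2$. This costs $\widetilde O(T^2)$. If $\nu$ is the law of the estimate, Lemma A.2(b) gives $\mathrm{TV}(\mathsf P(\mu),\mathsf P(\nu))\le0.01$.

By Lemma A.1, it remains to sample approximately from $\mathsf P(\nu)$ using $O(T^2)$ samples of $\nu$. We combine the compressed oracle of Zhandry (2019), the reflection of Ji et al. (2018), and random phases as in Tang et al. (2025).

Store each table entry in the state $\psi=\sum_ae^{i\varphi_a}\sqrt{\nu(a)}|a\rangle$. The phases do not affect the output. Add a basis vector $|\bot\rangle$, on which calls act trivially, and put $\chi=(|\bot\rangle-\psi)/\sqrt2$. The reflection $S=I-2|\chi\rangle\langle\chi|$ exchanges $|\bot\rangle$ and $\psi$. After conjugation by $S^{\otimes M}$, the table starts in $|\bot\rangle^{\otimes M}$, and each call needs two applications of $S$ to the queried entry.

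Replace $S$ by $I-2\Pi_{\rm sym}$, acting on that entry and a fixed stock of $m$ copies of $\chi$. This is exact on $\chi$. On vectors orthogonal to $\chi$ its error is $2/\sqrt{m+1}$. The total error is at most $4T/\sqrt{m+1}$, which is below $0.01$ for some $m=O(T^2)$.

The circuit now depends on $\nu$ only through $\chi^{\otimes m}$. Average over independent uniform phases $\varphi_a$. Cross terms between different histograms vanish, leaving a mixture of uniform superpositions over strings with a given histogram. The histogram is that of $m$ independent draws from $\frac12\delta_\bot+\frac12\nu$. A classical algorithm draws this histogram and then simulates the circuit. ∎

## B Proofs for the quantum simulation

### B.1 Three subroutines

We run every subroutine with failure probability $\xi$, a sufficiently small inverse polynomial in the overall budget. This costs only logarithmic factors.

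Such a circuit is within $\sqrt{2\xi}$, in operator norm, of a unitary that prepares its output conditioned on success, for each value of its control register. We make this replacement everywhere, at total error $o(1)$. We may therefore analyse the subroutines as if they never fail.

The first lemma is a form of variable-time amplitude amplification (Aaronson and Ambainis, 2005; Ambainis, 2012).

**Lemma B.1 (Conditional sampling).** *Draw $X$ and apply tests $1,\dots,j$, of costs $c_i\ge1$. Let $p_i$ be the unknown probability of passing the first $i$ tests, with $p_0=1$. Suppose $p_j\ge\Lambda^{-2}$ and $j=O(\log\Lambda)$ for a known $\Lambda$. A sampler of $X$ conditioned on passing all tests can be built, and then run, at cost*
$$\widetilde O\Big(1+\sum_{i=1}^jc_i\sqrt{p_{i-1}/p_j}\Big),$$
*where the tilde also hides powers of $\log\Lambda$.*

*Proof.* Set $\lambda^{-2}=\lceil\log_3\Lambda\rceil+2$. Start with $U_X$ and a flag that is on with amplitude $\lambda$. At stage $i$, append test $i$, and keep the flag on only if the test passes.

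Let $\alpha$ be the current flagged amplitude. Estimate $\alpha^2$ within $\lambda^2/100$ from $\widetilde O(1)$ runs. While the estimate is below $\lambda^2/10$, replace the circuit by one round of amplitude amplification and estimate again.

A round uses the previous circuit three times and multiplies its flagged component by $3-4\alpha^2$. It is applied only when $\alpha\le\lambda/3$. Hence $\alpha\le\lambda$ always, and $\alpha\ge0.3\lambda$ at the end of each stage. After $e\le\lambda^{-2}$ rounds in total,
$$\alpha=\kappa\lambda3^e\sqrt{p_i},\qquad 23/27\le\kappa\le1.$$
This forces $e<\log_3\Lambda+1$, so the restriction on $e$ is never violated.

If $e_i$ rounds have been made by the end of stage $i$, then $3^{e_i}=\Theta(p_i^{-1/2})$. The final circuit uses test $i$ exactly $3^{e_j-e_{i-1}}$ times and $U_X$ exactly $3^{e_j}$ times. Run it $\widetilde O(1)$ times and keep the first flagged output. ∎

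The second lemma adapts superreplication (Dür et al., 2015).

**Lemma B.2 (Bits in bulk).** *Given a circuit that samples a bit, one can generate $m$ independent copies of that bit, up to TV error $\xi$, with $O(\sqrt{m\log(1/\xi)})$ uses of the circuit.*

*Proof.* We may take $m$ even. Let the bit equal $1$ with probability $\sin^2\theta$. The prepared state is a combination of orthogonal eigenvectors of the Grover operator $G$, with eigenvalues $e^{\pm2i\theta}$.

On $m$ fresh qubits in state $|0\rangle$, let $\Pi_k$ be the spectral projections of $\frac12\sum_t\sigma_y^{(t)}$, whose eigenvalues $k$ are integers. Apply $\sum_k\Pi_k\otimes G^k$. On the two eigenvectors this acts as $(e^{\pm i\theta\sigma_y})^{\otimes m}$. In either case, measuring the qubits gives the required bits.

By Hoeffding's inequality, the weight on $|k|>s$ is at most $2e^{-2s^2/m}$. We can therefore omit all powers beyond $s=O(\sqrt{m\log(1/\xi)})$. ∎

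**Lemma B.3 (Local averages).** *Let $d\le2$, let $\mu$ be $r$-regular, and let $c\in[0,1]^d$. Let $g$ be $O(1)$-Lipschitz and vanish outside the unit ball. Then*
$$r^{-d}\,\mathbb E\,g\big((\gamma(X)-c)/r\big)$$
*can be estimated within $\eta\le1$ at quantum cost $\widetilde O(1/(r\eta))$.*

*Proof.* Put $j=\lfloor\log_2(1/r)\rfloor$. Test $i\le j$ estimates $\gamma(x)$ within $2^{-i-1}$ and passes if the estimate is within $3\cdot2^{-i-1}$ of $c$. It passes when $\|\gamma(x)-c\|\le2^{-i}$ and fails when this distance exceeds $2^{1-i}$.

Regularity gives $p_i=\Theta(2^{-di})$. Since $d\le2$, the conditional sampler of Lemma B.1 costs
$$\widetilde O\Big(1+\sum_{i\le j}2^i2^{d(j-i)/2}\Big)=\widetilde O(1/r).$$

The target equals $r^{-d}p_j$ times the conditional mean of $g$, and $r^{-d}p_j=\Theta(1)$. Each ratio $p_i/p_{i-1}$ is $\Theta(1)$. Estimate it within $O(\eta/j)$ by Theorem 2.1, using the conditional sampler for the first $i-1$ tests. The product gives $p_j$ with relative error $O(\eta)$, at cost $\widetilde O(1/(r\eta))$.

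For the conditional mean, use the multilevel scheme of Blanchet et al. (2025). Let $G_l$ be the value of $g$ computed from an estimate of $\gamma(X)$ within $r2^{-l}$, and set $G_{-1}=0$. With the same $X$ in both terms, $G_l-G_{l-1}$ is $O(2^{-l})$ and costs $\widetilde O(2^l/r)$ to sample.

We need only the levels $l\le l_*$, where $2^{l_*}=\Theta(1/\eta)$. Estimating each level's mean within $O(\eta/(l_*+1))$ takes $\widetilde O(2^{-l}/\eta)$ runs. Summing the costs proves the claim. ∎

### B.2 Correctness of Algorithm 2

We may assume $R$ is large, since $Q\le R$.

Given the sequence (1), the variable (2) has mean $a_{L+1}$ and variance at most $C^2(L+1)$. The average of $J$ copies therefore satisfies Assumption 2. Its values lie in a finite set that does not depend on $\mu$.

Without aborts, Algorithm 2 is thus a table experiment whose types are revealed on demand. Both constructions below use at most $2^L|\mathcal X|$ types, so Lemma A.1 applies with a known $M$.

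The expected number of requests for $a_{l+1}$ is at most
$$JR\sum_{k\ge l}4^{-k}\le N_l:=2JR4^{-l}.\tag{5}$$
Choose the least $L\ge2$ with $N_L\le0.01$. Then $2^L=O(\sqrt{R\log R})$, and Algorithm 2 succeeds with probability at least $0.64$.

It remains to bound the expected cost of serving the requests. Stopping at $100$ times that bound leaves success probability above $0.6$.

### B.3 Arbitrary laws

*Proof of Theorem 3.3, first part.* Generate addresses with the estimator of Theorem 2.1, so that a digit at depth $l$ costs $\widetilde O(2^l)$. Let $p$ be the law of the address $\omega$. Take
$$a_l=a(\omega_1\cdots\omega_l)\quad(1\le l\le L),\qquad a_{L+1}=\gamma(X).$$
Then (1) holds with $C=8$.

A request at node $v$ asks for a fresh bit with law $p(\cdot\mid v)$. Let $n_v$ count these requests in the experiment without aborts, and put $\bar n_v=\mathbb En_v$.

A label can make a request at $vb$ only after receiving the digit $b$ at $v$. Hence $\bar n_{vb}\le p(b\mid v)\bar n_v$. Together with (5), this gives
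$$\frac{\bar n_v}{p(v)}\le\frac{\bar n_u}{p(u)}\quad(u\preceq v),\qquad\sum_{|v|=l}\bar n_v\le N_l,\tag{6}$$
where $u\preceq v$ means that $u$ is a prefix of $v$.

In particular, $\bar n_v\le Rp(v)$. A request at a node with $p(v)<R^{-2}$ therefore occurs with probability at most $2^L/R=o(1)$. We count this event as a failure.

At every other node, apply Lemma B.1 to the tests that check the successive digits of $v$, and then generate one more digit. This samples $p(\cdot\mid v)$ at cost
$$D_v=\widetilde O\Big(\sum_{u\preceq v}2^{|u|}\sqrt{p(u)/p(v)}\Big).$$
Build this sampler at the first request. Use Lemma B.2 to generate bits in batches of doubling size. Node $v$ then costs $\widetilde O(\sqrt{n_v}\,D_v)$ in total.

By (6),
$$\sqrt{\bar n_v}\,D_v\le\widetilde O\Big(\sum_{u\preceq v}2^{|u|}\sqrt{\bar n_u}\Big)=\widetilde O(\sqrt R).$$
Since $n_v$ is a nonnegative integer, $\mathbb E\sqrt{n_v}\le\min\{\sqrt{\bar n_v},\bar n_v\}$. The expected cost of node $v$ is therefore $\widetilde O(\sqrt R)\min\{1,\sqrt{\bar n_v}\}$.

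Finally, Cauchy–Schwarz gives
$$\sum_{|v|=l}\min\{1,\sqrt{\bar n_v}\}\le\min\{2^l,\sqrt{2^lN_l}\}=\widetilde O(R^{1/3}).$$
Summing over the $L$ levels gives $\widetilde O(R^{5/6})$. ∎

### B.4 Regular laws

*Proof of Theorem 3.3, second part.* Let $q$ be the quantile function of $\mu$. Fix $1\le l\le L$ and put $r=2^{-l}\ge1/R$.

**The distribution function.** Let $h_s(y)$ be $1/2-y/(2s)$ clipped to $[0,1]$. For $c\in[0,1]$, regularity gives
$$\big|\mathbb Eh_r(\gamma(X)-c)-\mu([0,c])\big|\le\rho r.$$
With $g=h_{1/2}-h_1$, which vanishes outside $[-1,1]$, we have
$$h_r(y)=h_1(y)+\sum_{s\in\{1,1/2,\dots,2r\}}g(y/s).$$
The expectation of the first term is affine in $\mathbb EZ$, so Theorem 2.1 estimates it within $r$. For each other term, use Lemma B.3 with radius $s$ and $\eta=r/(ls)$. This gives an estimate $\widehat G(c)$ of $\mu([0,c])$ within $O(r)$, at cost $\widetilde O(1/r)$.

**Quantiles.** Set $\widehat G(0)=0$ and $\widehat G(1)=1$. For $t\in\{r,2r,\dots,1\}$, binary search finds a multiple $c$ of $r$ with $\widehat G(c)<t\le\widehat G(c+r)$. Call it $\widehat q_l(t)$.

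By the lower mass bound, there is a constant $C'$ such that every $u\in(t-r,t]$ satisfies
$$\mu((-\infty,c-C'r])<u\le\mu((-\infty,c+C'r]).$$
Hence $|\widehat q_l(t)-q(u)|\le C'r$.

**The sequence.** For $U$ uniform on $(0,1]$, set
$$a_l=\widehat q_l(2^{-l}\lceil2^lU\rceil)\quad(1\le l\le L),\qquad a_{L+1}=q(U).$$
For any fixed accurate values of the $\widehat q_l(t)$, this satisfies (1). We may regard these values as drawn in advance, but compute and store each one only when it is first requested.

By (5), the expected cost is
$$\sum_{l=1}^L\widetilde O(2^l)\min\{2^l,N_{l-1}\}=\sum_{l=1}^L\widetilde O\big(\min\{4^l,R2^{-l}\}\big)=\widetilde O(R^{2/3}).\qquad∎$$

## C Lower bounds and sharpness

We prove Theorem 3.4 for $d\in\{1,2\}$. For $d>2$, apply the two-dimensional example to the first two coordinates.

Let $n$ be large, $N=n^d$ and $\epsilon=1/4$. Let $\mathcal D$ consist of all finitely supported $n^{-4}$-regular laws.

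**The functional.** On $[0,1]^d$, put $g(y)=-\sin(2\pi y_1)$ if $d=1$, and $g(y)=-\sin(2\pi y_1)\sin(\pi y_2)$ if $d=2$. Extend $g$ by zero. For each cell $c\in\{0,\dots,n-1\}^d$, define
$$u_c(\mu)=\operatorname{clip}_{[-1,1]}\big(10N\,\mathbb E\,g(n\gamma(X)-c)\big).$$

Use half of the cells as the variables of a function $f$ from Theorem 2.2. In its quantum algorithm, replace the phase oracle by $\operatorname{diag}(e^{i\pi(1-u_c)/2})$. Let $\Phi(u)$ be twice the resulting acceptance probability, minus one.

Choose a set $S$ of $m\ge1$ cells from the other half, and put
$$\Psi(u)=\min_{c\in S}|u_c|\prod_{c\in S}\operatorname{sgn}u_c,\qquad F=\Phi\Psi.$$
Both factors are bounded by $1$. The factor $\Phi$ is $O(\log n)$-Lipschitz in $u$. The factor $\Psi$ is $2$-Lipschitz: if a sign differs between $u$ and $u'$, both minima are at most $\|u-u'\|$.

**Quantum upper bound.** Lemma B.3 estimates any $u_c$ within $1/\log^2n$ at cost $\widetilde O(n)$. This gives $\Psi$ at cost $\widetilde O(mn)$.

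To implement a phase query, run the same estimator coherently in $c$ with measurements deferred, apply the estimated phase, and uncompute. The error over $O(\log n)$ queries is $o(1)$. A constant number of runs then estimates $\Phi$ to any fixed accuracy. Hence $Q=\widetilde O(mn)$.

**Hard instances.** Let $z\in\{\pm1\}^N$. Take $X=(c,s)$ with $c$ a uniform cell and $s$ uniform on $n^{-4}\mathbb Z^d\cap[0,1)^d$. With $\tau(t)=\frac12\min\{t,1-t\}$, set
$$\gamma(c,s)=\frac{c+s+z_c\tau(s_1)e_1}{n}.$$
Call the resulting law $\mu_z$.

If $s$ were continuous, this law would have density between $2/3$ and $2$. Discretization moves each point by at most $1.5n^{-5}$. A ball of radius $r\ge n^{-4}$ therefore has mass between $r^d/6$ and $18r^d$, so $\mu_z\in\mathcal D$.

Direct integration gives
$$N\,\mathbb E\,g(n\gamma(X)-c)=z_c\,\frac2{3\pi}\Big(\frac2\pi\Big)^{d-1}+o(1).$$
The constant exceeds $0.13$, so $u_c(\mu_z)=z_c$.

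When the first half of $z$ is in the domain of $f$, we thus have $|F(\mu_z)|\ge1/3$. The sign of an accurate estimate is then $f(z)\prod_{c\in S}z_c$, where $f=1$ denotes acceptance and $f=-1$ rejection.

**Quantum lower bound.** We use the adversary method (Ambainis, 2002). Fix the bits outside $S$, with the first half in the domain of $f$. Realize the $2^m$ remaining instances with coin samplers and a common $U_X$.

Let $z^c$ be $z$ with bit $c$ flipped, and let $\psi_z$ be the current state. Track
$$W=\sum_z\sum_{c\in S}|\langle\psi_z|\psi_{z^c}\rangle|.$$
Initially $W=m2^m$. Correctness forces $W\le\frac{2\sqrt2}3m2^m$ at the end.

The samplers for $z$ and $z^c$ differ only on labels in cell $c$, and there by $O(1/n)$ in norm. If $\Pi_c$ projects onto those labels, one call changes $W$ by at most
$$O(1/n)\sum_{z,c}\|\Pi_c\psi_z\|\,\|\Pi_c\psi_{z^c}\|=O(2^m/n).$$
Hence $Q=\Omega(mn)$.

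**Classical lower bound.** Fix the second half of $z$ to $+1$ and put $\delta=1/n$. Realize $\mu_z$ by
$$Z=(c+s)/n+\tau(s_1)Be_1,$$
where $B$ is a random sign of mean $\delta z_c$. Each call uses at most one such noisy copy of a bit. Thus $R$ noisy copies suffice to compute $f$.

We simulate them with few exact queries, following the random-walk method of Ben-David and Blais (2020) and Chakraborty et al. (2023). Put $t=\lceil\sqrt{R/N}\rceil$, and first suppose $t\delta\le1$.

View the successive copies of $z_c$ as the steps of a walk. Cut the walk into segments, each ending when its displacement first reaches $\pm t$. A particular segment of length $k$ and displacement $\sigma t$ has probability
$$\Big(\frac{1-\delta^2}4\Big)^{k/2}\Big(\frac{1+\delta}{1-\delta}\Big)^{z_c\sigma t/2}.$$
Given $\sigma$, the segment's law therefore does not depend on $z_c$. By reflection, $\mathbb E\sigma=\vartheta z_c$, where $\vartheta=\tanh(t\operatorname{artanh}\delta)\le t\delta$.

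To start a segment, query $z_c$ with probability $\vartheta$ and set $\sigma=z_c$. Otherwise choose $\sigma$ uniformly. Then draw the segment given $\sigma$. This reproduces the noisy copies exactly.

To count segments, consider $t^2$ times the number of completed segments, plus the squared displacements of all unfinished ones. Each step increases this quantity by at most $1+2t\delta\le3$ in conditional expectation. The expected number of segments started is therefore at most $N+3R/t^2$. The expected number of exact queries is at most
$$t\delta(N+3R/t^2)\le\delta N+4\delta\sqrt{NR}.$$
If $t\delta>1$, the right-hand side exceeds $N$, and we can simply query every bit.

After truncation and a constant number of repetitions, Theorem 2.2 gives
$$N^{1-o(1)}\le O\big((N+\sqrt{NR})/n\big).$$
Hence $R\ge n^{d+2-o(1)}$.

**Conclusion.** For $d=1$, Proposition 3.5 estimates all the $u_c$ within $1/\log^2n$ simultaneously, so $R=\widetilde O(n^3)$. In particular $R\le n^4$, and the problem is regular. Taking $m=\lceil n^\beta/3\rceil$ gives $Q=n^{1+\beta+o(1)}$ and $R=n^{3+o(1)}$.

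For $d=2$, take $m=1$. Then $Q=n^{1+o(1)}$, and Theorem 3.2 together with the lower bound gives $R=n^{4+o(1)}$. ∎
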